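# A Short Proof of the Optimality and the Sharp Variance Bound for Multilevel Best Linear Unbiased Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main result of Schaden and Ullmann on multilevel best linear unbiased estimators (BLUEs). We consider finitely many models with finite variances, evaluated at independent, identically distributed inputs and combined with deterministic weights. Among the unbiased estimators of this form, the multilevel BLUE is optimal for given samples and, with the best allocation, for a given budget. If the expensive samples form a fixed number of copies of one model group and the cheap models are sampled ever more often, its variance tends to an explicit lower bound. We obtain the BLUE by exchanging weight between two samples, and the lower bound by adding up the weights of the expensive samples. The bound then follows from one application of the Cauchy–Schwarz inequality. Nonsingular covariance matrices are needed only for the closed form of the BLUE.

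**Key words.** Uncertainty quantification, variance reduction, best linear unbiased estimator, control variates, multilevel Monte Carlo

**AMS subject classifications.** 62J05, 65C05

## 1. Introduction.

Monte Carlo estimation of the mean output of an expensive model can often be accelerated by evaluating cheaper, correlated models at the same inputs. Multilevel Monte Carlo [3], multifidelity Monte Carlo [8] and approximate control variates [4] all work in this way. Each forms an unbiased linear combination of model evaluations, and each prescribes the shape of that combination in advance.

Schaden and Ullmann [10] optimize over *all* such combinations. Their main result assumes a positive definite model covariance matrix and has three parts.

- **(A)** For a fixed allocation that evaluates every required model, an explicit estimator is the unique *best linear unbiased estimator* (BLUE), and its variance has a closed form [10, Theorems 2.5–2.7].
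- **(B)** With an optimal allocation, this estimator has the least variance among all linear unbiased estimators within a given budget [10, Theorem 3.2].
- **(C)** Suppose that $M$ samples use models from a set $Q$, and all other samples use models from a set $Q_\infty$. Then every linear unbiased estimator obeys an explicit lower variance bound. The BLUE attains it in the limit where the $M$ samples use all of $Q$ and the models in $Q_\infty$ are sampled infinitely often [10, Lemma 4.1, Theorem 4.3].

In [10], part (A) is derived from a block regression model and Gauss–Markov theory. Later derivations use Lagrange multipliers [2, 5]. Part (C) has the longest proof. A given estimator is replaced by a BLUE, its allocation is enlarged using two monotonicity properties, and the limiting variance is computed by a separate two-sided argument.

We work with the weights directly. Arrange them in a table with one row per model and one column per input. Unbiasedness fixes the row sums, and the variance is the sum of the squared lengths of the columns. Moving weight *within a row* gives (A), and (B) follows at once. *Adding the expensive columns* gives the bound in (C), with no reference to the BLUE and no limit.

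Our contributions are (i) a proof of (A)–(C) that needs no auxiliary lemmas, (ii) a stronger form of the bound, in which $M$ need only count the samples that use a model outside $Q_\infty$, and (iii) an explicit convergence rate for any coupling of the cheap models. The principle behind our proof of (A) is classical [6, 7]. The main simplification is in (C).

Sections 2, 3 and 4 prove (A), (B) and (C), respectively. Section 5 compares the argument with earlier proofs and credits its ingredients, and Section 6 concludes.

## 2. The multilevel BLUE.

Let $Z=(Z_1,\dots,Z_L)^T$ be a vector of square integrable model outputs with mean $\mu$, covariance matrix $C$ and standard deviations $\sigma_1,\dots,\sigma_L$. The target is $\alpha^T\mu$ for a given $\alpha\in\mathbb R^L$. The usual choice is the unit vector $\alpha=e_L$. For $v\in\mathbb R^L$ we write

$$\operatorname{supp}v:=\{\ell : v_\ell\neq0\},\qquad \|v\|^2:=v^TCv=\operatorname{Var}(v^TZ).$$

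Then $\|\cdot\|$ is a seminorm. Sets used as subscripts select subvectors and submatrices.

### 2.1. Linear unbiased estimators.

Let $\omega_1,\dots,\omega_n$ be i.i.d. inputs. At $\omega_i$ we evaluate the models in a fixed nonempty *group* $S_i\subseteq\{1,\dots,L\}$. The *allocation* $m=(m_S)_S$ records how often each group $S$ occurs, and $U:=\bigcup_iS_i$ is the set of evaluated models. A *linear estimator* has the form

$$\widehat\mu_\alpha=\sum_{i=1}^n\beta_i^TZ(\omega_i),\qquad \beta_i\in\mathbb R^L,\quad\operatorname{supp}\beta_i\subseteq S_i,$$

with deterministic weights $\beta_i$. As in [10], it is *unbiased* if its expectation equals $\alpha^T\mu$ for every $\mu\in\mathbb R^L$, that is, if

$$\sum_{i=1}^n\beta_i=\alpha. \tag{2.1}$$

Such weights exist exactly when $\operatorname{supp}\alpha\subseteq U$. Since the inputs are independent,

$$\operatorname{Var}(\widehat\mu_\alpha)=\sum_{i=1}^n\|\beta_i\|^2. \tag{2.2}$$

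A BLUE is a linear unbiased estimator that minimizes (2.2).

If every $C_{S_i,S_i}$ is positive definite, let $B_i\in\mathbb R^{L\times L}$ equal $(C_{S_i,S_i})^{-1}$ on $S_i\times S_i$ and zero elsewhere, and put

$$\Psi:=\sum_{i=1}^nB_i,\qquad y:=\sum_{i=1}^nB_iZ(\omega_i).$$

These are the matrix and the vector of [10, (2.6)], summed over inputs rather than groups.

### 2.2. Optimality of the estimator.

**Theorem 2.1 (BLUE).** *Let $\operatorname{supp}\alpha\subseteq U$. Then a BLUE $\widehat\mu^{\mathrm B}_\alpha$ exists and is almost surely unique. If every $C_{S_i,S_i}$ is positive definite, then $\Psi_{U,U}$ is invertible, the weights of the BLUE are unique, and*

$$\widehat\mu^{\mathrm B}_\alpha=\alpha_U^T\Psi_{U,U}^{-1}y_U,\qquad\operatorname{Var}(\widehat\mu^{\mathrm B}_\alpha)=\alpha_U^T\Psi_{U,U}^{-1}\alpha_U. \tag{2.3}$$

*Proof.* The errors $\widehat\mu_\alpha-\alpha^T\mu$ of the linear unbiased estimators form a nonempty, finite-dimensional affine space of square integrable random variables. Exactly one of its points is closest to the origin, which proves the first claim.

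Let $\beta_1,\dots,\beta_n$ be weights of the BLUE, and let $\ell\in S_i\cap S_j$ with $i\ne j$. Adding $te_\ell$ to $\beta_i$ and subtracting it from $\beta_j$ preserves (2.1). Hence the derivative of (2.2) at $t=0$ vanishes:

$$(C\beta_i)_\ell=(C\beta_j)_\ell. \tag{2.4}$$

There is thus a single vector $x$, supported in $U$, that agrees with $C\beta_i$ on $S_i$ for every $i$. In the positive definite case this says $\beta_i=B_ix$, because $\operatorname{supp}\beta_i\subseteq S_i$. Summing over $i$ gives

$$\alpha=\Psi x,\qquad\widehat\mu^{\mathrm B}_\alpha=x^Ty,\qquad\operatorname{Var}(\widehat\mu^{\mathrm B}_\alpha)=\sum_{i=1}^n\beta_i^Tx=\alpha^Tx.$$

Since $\alpha_U$ was arbitrary, the symmetric matrix $\Psi_{U,U}$ is onto and therefore invertible. So $x_U=\Psi_{U,U}^{-1}\alpha_U$, which determines the weights and gives (2.3). ∎

**Remark 2.2 (Vector form).** Let $C$ be positive definite and $U=\{1,\dots,L\}$. As (2.3) holds for all $\alpha$, the vector $\Psi^{-1}y$ is unbiased for $\mu$ and has covariance matrix $\Psi^{-1}$. If $\widehat\mu$ is any linear unbiased estimator of the vector $\mu$, then $\operatorname{Var}(\alpha^T\widehat\mu)\ge\alpha^T\Psi^{-1}\alpha$ for all $\alpha$. Hence $\operatorname{Cov}(\widehat\mu,\widehat\mu)-\Psi^{-1}$ is positive semidefinite. This is [10, Theorem 2.5].

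## 3. Sample allocation.

Let one evaluation of $Z_\ell$ cost $w_\ell>0$. Fix a budget $p>0$ and a maximal group size $\kappa\in\{1,2,\dots\}\cup\{+\infty\}$. We call an allocation *feasible* if

$$\sum_Sm_S\sum_{\ell\in S}w_\ell\le p\qquad\text{and}\qquad m_S=0\ \text{ whenever }|S|>\kappa.$$

Let $J(m)$ be the variance of the BLUE for the allocation $m$, with $J(m):=+\infty$ if $\operatorname{supp}\alpha\not\subseteq U$.

**Theorem 3.1 (Optimality for a given budget).** *Let $\sum_{\ell\in\operatorname{supp}\alpha}w_\ell\le p$. Then $J$ has a feasible minimizer $m_*$ with $J(m_*)<+\infty$. The BLUE for $m_*$ has the least variance among all linear unbiased estimators of $\alpha^T\mu$ with a feasible allocation.*

*Proof.* There are finitely many feasible allocations. One of them takes a single sample of each group $\{\ell\}$ with $\ell\in\operatorname{supp}\alpha$, and $J$ is finite there. So $m_*$ exists. A linear unbiased estimator with feasible allocation $m$ has variance at least $J(m)\ge J(m_*)$. ∎

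The case $\kappa=+\infty$ is (B).

## 4. A sharp lower bound for the variance.

Fix an integer $M\ge1$ and sets $Q,Q_\infty\subseteq\{1,\dots,L\}$ with $\operatorname{supp}\alpha\subseteq Q\cup Q_\infty$. We regard the models in $Q_\infty$ as cheap. The ways of splitting $\alpha$ between the two sets form the nonempty affine space

$$A:=\{a\in\mathbb R^L:\ \operatorname{supp}a\subseteq Q,\ \operatorname{supp}(\alpha-a)\subseteq Q_\infty\}.$$

We define

$$\gamma=\gamma(\alpha,Q,Q_\infty):=\frac1M\min_{a\in A}\|a\|^2. \tag{4.1}$$

The minimum is attained at some $a^*\in A$, since the affine space $C^{1/2}A$ has a point of least Euclidean length. The matrix $C$ may be singular throughout this section.

**Theorem 4.1 (Lower bound).** *Suppose there is a set $I$ of at most $M$ indices such that $S_i\subseteq Q$ for $i\in I$ and $S_i\subseteq Q_\infty$ for $i\notin I$. Then every linear unbiased estimator of $\alpha^T\mu$ satisfies $\operatorname{Var}(\widehat\mu_\alpha)\ge\gamma$.*

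*Proof.* The vector $a:=\sum_{i\in I}\beta_i$ is supported in $Q$. By (2.1), $\alpha-a=\sum_{i\notin I}\beta_i$ is supported in $Q_\infty$. Thus $a\in A$, and the Cauchy–Schwarz inequality and (2.2) give

$$M\gamma\le\Big\|\sum_{i\in I}\beta_i\Big\|^2\le M\sum_{i\in I}\|\beta_i\|^2\le M\operatorname{Var}(\widehat\mu_\alpha). \tag{4.2}$$

∎

**Theorem 4.2 (Sharpness).** *Let $S_1=\dots=S_M=Q$ and $S_i\subseteq Q_\infty$ for $i>M$. Suppose that each model in $Q_\infty$ belongs to at least $N\ge1$ of the groups $S_i$ with $i>M$. Then*

$$\gamma\le\operatorname{Var}(\widehat\mu^{\mathrm B}_\alpha)\le\gamma+\frac{c^2}{N},\qquad c:=\sum_{\ell\in Q_\infty}|\alpha_\ell-a^*_\ell|\,\sigma_\ell. \tag{4.3}$$

*Proof.* The first inequality is Theorem 4.1. For $\ell\in Q_\infty$, let $\overline Z_\ell$ be the average of $N$ evaluations $Z_\ell(\omega_i)$ with $i>M$. The linear estimator

$$\frac1M\sum_{i=1}^M(a^*)^TZ(\omega_i)+\sum_{\ell\in Q_\infty}(\alpha_\ell-a_\ell^*)\,\overline Z_\ell \tag{4.4}$$

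is unbiased because $a^*\in A$. Its two terms are independent. The first has variance $\gamma$, and the second has standard deviation at most $c/\sqrt N$ by the triangle inequality. The variance of the BLUE is at most that of (4.4). ∎

**Remark 4.3 (The form of (C) in [10]).** In [10], $\gamma$ is defined as the limit, for $N\to+\infty$, of the variance of the BLUE with $M$ samples of $Q$ and $N$ samples of every nonempty subset of $Q_\infty$. Theorem 4.2 covers this allocation, so the limit exists and equals (4.1). Since $\alpha$ vanishes outside $Q\cup Q_\infty$, setting the entries outside $Q$ to zero maps $\{\overline\alpha:\overline\alpha_\ell=\alpha_\ell\text{ for }\ell\notin Q_\infty\}$ onto $A$. Therefore

$$\gamma=\frac1M\min\big\{\overline\alpha_Q^TC_{Q,Q}\overline\alpha_Q:\ \overline\alpha\in\mathbb R^L,\ \overline\alpha_\ell=\alpha_\ell\text{ for }\ell\notin Q_\infty\big\},$$

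which is [10, Lemma 4.1]. Theorem 4.1 with $I=\{i:S_i\subseteq Q\}$ and $M=|I|$ is [10, Theorem 4.3].

This completes the proof of (A)–(C). We close the section with two observations on the strength of the bounds.

**Remark 4.4 (Only expensive samples count).** If each group lies in $Q$ or in $Q_\infty$, we may also use the smaller set $I=\{i:S_i\not\subseteq Q_\infty\}$. Take $\alpha=e_L$, $Q=\{1,\dots,L\}$ and $Q_\infty=\{1,\dots,L-1\}$. Then every linear unbiased estimator of $\mu_L$ with at most $M$ evaluations of $Z_L$ has variance at least

$$\frac1M\min_{b\in\mathbb R^{L-1}}\operatorname{Var}\Big(Z_L-\sum_{\ell<L}b_\ell Z_\ell\Big).$$

This is the variance of the optimal control variate estimator. For this $Q$, the number $M$ as defined in [10, Theorem 4.3] also counts all the cheap samples.

**Example 4.5 (Two models).** Let $L=2$ and $\alpha=e_2$, and let $C$ be positive definite with correlation coefficient $\rho$. Take $M$ samples of $Q=\{1,2\}$ and $N$ samples of $Q_\infty=\{1\}$. With $b:=\rho\sigma_2/\sigma_1$ we have $a^*=(-b,1)^T$, $\gamma=\sigma_2^2(1-\rho^2)/M$ and $c^2=\rho^2\sigma_2^2$. Since $Z_2-bZ_1$ and $Z_1$ are uncorrelated, the unbiased estimator

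$$\frac1M\sum_{i=1}^M\big(Z_2(\omega_i)-bZ_1(\omega_i)\big)+\frac b{M+N}\sum_{i=1}^{M+N}Z_1(\omega_i)$$

satisfies (2.4) and has variance $\gamma+c^2/(M+N)$. It is the BLUE, because (2.1) and (2.4) determine the weights. Hence neither the order $1/N$ nor the constant in (4.3) can be improved in general.

## 5. Comparison to other proofs.

Table 1 lists the steps of the original proof and what takes their place.

| Statement | Ingredients in [10] | Ingredients here |
|---|---|---|
| Optimality and uniqueness | Block model, Proposition 2.2, Gauss–Markov–Aitken theorem, cross-term computation in Theorem 2.6 | Closest point and the exchange (2.4) |
| Invertibility of $\Psi$ | Lemma 2.3 | Read off from $\Psi x=\alpha$ |
| Unevaluated models | Lemma 2.4 and Theorem 2.7 | No separate case |
| Optimality for a budget | Comparison with the BLUE | The same |
| Lower bound | Part (A), Lemma 3.4 (ii) and (iii), a limit, Lemma 4.1 | The line (4.2) |
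| Limit of the variance | Decomposition of the BLUE, a three-term estimator, interchange of limit and minimum | (4.2) and the estimator (4.4) |

*Table 1: Ingredients of the two proofs.*

### 5.1. Optimality.

Condition (2.4) says that the BLUE has the same covariance with all evaluations of a given model. It is an instance of the classical principle that a best unbiased estimator is uncorrelated with unbiased estimators of zero [6]. The equal-covariance form goes back at least to Patterson's work on repeated surveys [7]. We claim no novelty for this principle. Its use here is that one argument yields the estimator, its variance, its uniqueness and the invertibility of $\Psi_{U,U}$.

The closest derivations for multilevel estimators are [2, Section 3] and [5, Theorem 6, Corollary 8]. Their Lagrange multiplier is our vector $x$, up to sign. In [2], all models are assumed to be evaluated, invertibility is checked separately, and the reduction to equal weights within a group is a further step. For such equal weights, (2.1) and (2.2) also appear in [11, Section 2.3].

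Singular covariance matrices are anticipated in [10, Remark 2.8] and [1, Remark 2.3], in both cases at the price of a more technical treatment. BLUEs for singular linear models are classical [9]. In our argument, everything except the closed form and the uniqueness of the weights holds in the singular case with no extra work.

### 5.2. The lower bound.

The closest earlier work is [10] itself. The proof of its Lemma 4.1 discards the variance of the cheap samples for the BLUE with one particular allocation. The proof of its Corollary 5.3 replaces individual weights by equal ones within a single group, for control variates with known means.

Our observation is that, once the weights are padded with zeros, both steps apply to an arbitrary estimator and across different groups. This removes the BLUE, the monotonicity properties and the limit from the proof of the bound. We know of no earlier proof of the general bound along these lines.

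The estimator (4.4) is an approximate control variate estimator in the sense of [4], where convergence to the optimal control variate variance is shown for specific sampling schemes. It simplifies the comparison estimator in [10, Lemma 4.1]. Choosing $a^*$ before letting $N$ grow avoids the interchange of limit and minimum and gives the rate.

## 6. Conclusions.

For i.i.d. inputs and deterministic weights, the optimality of the multilevel BLUE and its sharp variance bound follow from the identities (2.1) and (2.2). The only further tools are the closest point of an affine space and the triangle and Cauchy–Schwarz inequalities. The lower bound is independent of the theory of the BLUE, needs to count only expensive samples, and holds for singular covariance matrices. We have not revisited the real-valued relaxation of the allocation problem [10, Theorems 3.5 and 3.6], on which (A)–(C) do not depend.
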